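# Lift, Shift, & Recharge: A Sharp ln n Threshold for Online Connected Dominating Sets with Movable Stations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A charging station in a robot warehouse need not stay where it was first put. We study the *Online Connected Dominating Set* problem of Hamann, Markarian, Meyer auf der Heide and Wahby with movable stations. In each step, the stations must form a connected set that contains a depot and dominates the nodes requested in that step. Each placement costs 1. The offline optimum owns $k$ stations, and $k$ is known. How many stations does an online algorithm need for a polylogarithmic competitive ratio?

In the worst case over $n$-node graphs and values of $k$, the answer is $(1\pm o(1))\,k\ln n$. For fixed $\varepsilon>0$ and large $n$, we give a deterministic $\mathcal O(\log^2 n)$-competitive algorithm with $(1+\varepsilon)k\ln n$ stations. With $(1-\varepsilon)k\ln n$ stations, there are graphs and values of $k$ for which no randomized algorithm has a polylogarithmic ratio. With $\mathcal O(k)$ stations, the ratio can be forced up to $n^{\Omega(1/\log\log n)}$. The lower bounds need no complexity assumption. They come from private information retrieval and locally decodable codes, and they also hold for fully dynamic set cover with competitive recourse.

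**Keywords and phrases** connected dominating set, online algorithm, resource augmentation, competitive recourse, private information retrieval

## 1 Introduction

How many charging stations should a warehouse own if it can wheel them around? Hamann *et al.* [13] model a robot warehouse as a graph in which busy areas appear over time. Every busy area needs a station nearby, and the stations must be connected so that robots can travel between them. They motivate this *Online Connected Dominating Set* problem (OCDS) with movable stations, but in their model a station is never moved again. Once stations can be reused, two resources matter: the size of the fleet and the work spent relocating it.

▶ **Definition 1.** (Online Movable Connected Dominating Set problem - OMCDS) We are given a connected graph $G=(V,E)$ with $n$ nodes, a depot $r\in V$, and an integer $k\ge1$. A *configuration* is a set $S\subseteq V$ that contains $r$ and induces a connected subgraph. A set *dominates* its own nodes and their neighbors. Requests $D_1,D_2,\ldots\subseteq V$ arrive over time, and each can be dominated by a configuration of size at most $k$. An algorithm with *fleet* $K$ answers $D_t$ with a configuration $S_t$ of size at most $K$ that dominates $D_t$. It pays $|S_t\setminus S_{t-1}|$, where $S_0=\{r\}$.

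Let $\mathcal{OPT}$ be the least total cost of an offline algorithm with fleet $k$. An online algorithm is *$\rho$-competitive* if its expected cost is at most $\rho\cdot\mathcal{OPT}+\alpha$ on every request sequence, where $\alpha$ does not depend on the sequence. The adversary is oblivious.

In paging, doubling the cache already gives a constant ratio. OMCDS behaves very differently. Fix $\varepsilon\in(0,1)$ and let $n$ be sufficiently large.

- With fleet $(1+\varepsilon)k\ln n$, a deterministic algorithm is $\mathcal O(\log^2 n)$-competitive for every graph and every $k$ (Theorem 6). This is the ratio stated in [13] for fixed stations.
- With fleet $(1-\varepsilon)k\ln n$, there are a graph and a value of $k$ for which every randomized algorithm has ratio $\exp(\Omega((\log\log n)^2/\log\log\log n))$, which exceeds every power of $\log n$ (Theorem 12).
- With fleet $\beta k$, where $1\le\beta\le(\log n)/400$, there are a graph and a value of $k$ that force the ratio $n^{\Omega(1/(\beta+\log\log n))}$ (Theorem 13).

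The constant in the threshold is the one in Feige's theorem on approximating set cover [10], but the obstacle here is lack of information: the online algorithm may compute for as long as it likes. The offline optimum knows the whole day's schedule and writes it into the positions of its stations as a codeword. A single configuration then serves a long run of requests, while an online algorithm has to rebuild a substantial part of its configuration at every step.

Throughout, $\log$ has base 2.

## 2 Related Work

We first discuss connected domination, then recourse, and then the tools behind the lower bounds.

### 2.1 Online Connected Dominating Sets

Markarian [20] extended OCDS to leased stations, which expire but are not limited in number. Hjuler *et al.* [14] maintain connected dominating sets under edge updates, with update time as the objective. Bienkowski *et al.* [4] study caching with dependencies given by a tree, and Epstein *et al.* [9] study paging in which any page of a requested set suffices. To our knowledge, the fleet size needed for OMCDS has not been studied.

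Our algorithm uses several known ideas: multiplicative updates [18], the deterministic rounding of Alon *et al.* [1], the analysis of the greedy Steiner tree algorithm [2, 15], and the cutting of a tree into small components, as in [5].

### 2.2 Competitive Recourse

The closest work is that of Bhattacharya, Buchbinder, Levin and Saranurak [3]. For fully dynamic set cover with $n$ elements, each in at most $f$ sets, they give a randomized $\mathcal O(\log n)$-approximation. Its *recourse*, the number of changes to the cover, is $\mathcal O(\log n\log f)$ times the least recourse needed to maintain an optimal cover. Theorem 6 achieves a comparable ratio in the fixed-fleet model. In addition, it maintains connectivity, is deterministic, and has the optimal leading constant in the fleet size.

The lower bounds of [3] concern the fractional problem. They leave open whether a randomized algorithm with unlimited time could combine polylogarithmic competitive recourse with a constant approximation. Corollary 14 rules this out up to approximation $(1-\varepsilon)\ln n$, even without weights. For comparison, when sets are never discarded, the ratio is polylogarithmic [1], and Levin [17] recently proved a nearly matching unconditional lower bound for randomized algorithms.

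### 2.3 Codes and Partition Systems

We use the two-server private information retrieval (PIR) scheme of Dvir and Gopi [7], which builds on [6, 8, 12]. We also use the local decoding of Reed–Muller codes [16, 21] and the partition systems of Lund and Yannakakis [19] and Feige [10]. Fleming *et al.* [11] also obtain unconditional lower bounds from the classical set cover reduction, for a different measure, the sensitivity of an algorithm to one change in its input. The new step here is a reduction from local decoding to online relocation that loses only a factor $1-\varepsilon$ in the fleet size.

## 3 Online Algorithm

Fix $\varepsilon\in(0,1)$ and set
$$\eta=\varepsilon/20,\qquad L=\lceil 4/\eta\rceil,\qquad W=2L+3,\qquad \mu=(1+4\eta)k .$$

Connecting dominating stations one at a time could multiply the fleet by a constant. The algorithm therefore places small connected groups of stations and attaches each group to a thin spine.

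A *piece* is a nonempty set $P$ of at most $2L$ nodes that induces a connected subgraph. Its weight is $w(P)=|P|$ if $r\in P$, and $w(P)=|P|+3$ otherwise. The three extra units pay for the attachment. There are $m\le n^{2L}$ pieces, each of weight at most $W$.

Each piece has a fraction $x_P\ge 0$. The *mass* of $x$ and the *coverage* of a node $d$ are
$$|x|=\sum_P w(P)x_P,\qquad \operatorname{cov}(d)=\sum_{P\text{ dominates }d}x_P .$$

**Rounding.** The rounding rule starts from $x=0$, sees the fractions increase one at a time, and grows a set $R$ of pieces, initially empty. Write $w(R)$ for the total weight of $R$. With $\lambda=\ln(2n)$ and $\theta=\eta/W$, let
$$\Phi=\sum_{d\text{ not dominated by }R}e^{\lambda\operatorname{cov}(d)}\;+\;n\exp\!\big(\theta\,(w(R)-(1+\eta)\lambda|x|)\big).$$
After $x_P$ increases, the rule adds $P$ to $R$ if and only if this makes $\Phi$ smaller.

**The spine.** The algorithm keeps a set $Y$ consisting of $r$ and requested nodes, with pairwise distances at least 4. The *spine* $B$ is a configuration containing $Y$. We write $\operatorname{mst}(Y)$ for the length of a minimum spanning tree of $Y$ in the shortest-path metric of $G$.

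The run is divided into *phases*, and each phase into *epochs*. Let $J=2\eta^{-2}\ln m$. Algorithm 1 first works out a plan and moves stations only in its last line.

**Algorithm 1**

```
New phase: Y = B = {r};  x_P = μ/(m·w(P)) for all P;  begin a new epoch.
New epoch: withdraw all pieces and links from the plan;  restart the rounding
           rule and feed it the current x, one coordinate at a time.

On request D:
Step 1. For each d in D in turn, if dist(d,Y) ≥ 4:
          if mst(Y ∪ {d}) > 8k, begin a new phase and repeat Step 1;
          add a shortest path from d to Y to B, and add d to Y;
          if |B| > 16k+1, rebuild B from shortest paths along an MST of Y.
Step 2. While some d in D has cov(d) < 1:
          raise d: multiply x_P by 1 + η/w(P) for every P dominating d;
          if |x| < (1+η)μ, feed these increases to the rounding rule;
          otherwise the epoch is complete, and x is scaled down to mass μ:
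             if the phase has more than J complete epochs,
                begin a new phase and go to Step 1;
             else begin a new epoch.
Step 3. For each d in D, choose a piece P in R that dominates d.
          If P is not yet in the plan, add it and, if r is not in P, add its
          link: d and the inner nodes of a shortest path from d to Y.
Output the union of B and all pieces and links in the plan.
```

## 4 Competitive Analysis

We bound the fleet and the cost of a phase, and show that the optimum pays more than $\eta k$ for every phase that ends.

▶ **Lemma 2.** *The rounding rule ensures that $R$ dominates every node $d$ with $\operatorname{cov}(d)\ge1$, and that $w(R)\le(1+\eta)\lambda|x|+W/\eta$.*

**Proof.** Initially $\Phi=2n$. Suppose $x_P$ grows by $\delta$, and consider adding $P$ to $R$ with probability $1-e^{-\lambda\delta}\le\lambda\delta$.

If $P$ dominates a node $d$ that $R$ does not, the term of $d$ grows by the factor $e^{\lambda\delta}$ and survives with probability $e^{-\lambda\delta}$. So the sum in $\Phi$ keeps its expectation.

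Let $u=\theta w(P)\le\eta$, so that $e^u-1\le(1+\eta)u$. In expectation, the last term of $\Phi$ is multiplied by at most
$$\big(1+\lambda\delta(e^u-1)\big)\,e^{-(1+\eta)\lambda\delta u}\le1 .$$
Hence one of the two choices keeps $\Phi$ at or below its previous value, and $\Phi\le 2n$ always holds.

An undominated node with coverage at least 1 would give $\Phi>e^\lambda=2n$. The weight bound follows because the last term is at most $2n$. ◀

▶ **Lemma 3.** *Every configuration $Q$ is a union of pieces of total weight at most $(1+\eta)|Q|$.*

**Proof.** Root a spanning tree of $G[Q]$ at $r$. While it has more than $2L$ nodes, take a deepest node $v$ whose subtree has more than $L$ nodes. Collect subtrees of children of $v$ until they hold $a\ge L$ nodes. Each of these subtrees has at most $L$ nodes, so $a\le 2L-1$. Together with $v$, they form a piece of weight at most $a+4\le(1+\eta)a$. Delete the $a$ nodes and keep $v$.

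The final tree is a piece containing $r$, so its weight equals its size. ◀

▶ **Lemma 4.** *If a phase ends, no configuration of size at most $(1+\eta)k$ dominates all requests it has worked on, including the current one.*

**Proof.** Suppose $Q$ is such a configuration. We show that neither test can end the phase.

*The test in Step 1.* Assign to each node of $Y\cup\{d\}$ a node of $Q$ at distance at most 1. Since $|Q|\le 2k$, a closed walk of length less than $4k$ visits all of $Q$. Order $Y\cup\{d\}$ by the first visits to the assigned nodes. Two nodes of $Y\cup\{d\}$ are at distance at least 4, so their distance is at most twice that of their assigned nodes. This gives a tour of length at most $8k$, so $\operatorname{mst}(Y\cup\{d\})\le8k$.

*The test in Step 2.* Let $\mathcal Q$ be the set of pieces from Lemma 3. Its weight satisfies $w(\mathcal Q)\le(1+\eta)^2k\le2k$. Define
$$\Psi=\sum_{P\in\mathcal Q}w(P)\ln x_P .$$
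Raising $d$ increases the mass by $\eta\operatorname{cov}(d)<\eta$. Some $P\in\mathcal Q$ dominates $d$, so $\Psi$ grows by at least $w(P)\ln(1+\eta/w(P))\ge\eta(1-\eta/2)$.

A complete epoch takes the mass from $\mu$ to $(1+\delta)\mu$ for some $\delta\ge\eta$. It therefore contains at least $\delta\mu/\eta$ raises. The final scaling lowers $\Psi$ by $w(\mathcal Q)\ln(1+\delta)\le\delta(1+\eta)^2k$. The net gain is at least
$$\delta k\big[(1+4\eta)(1-\eta/2)-(1+\eta)^2\big]=\delta k\big(\tfrac32\eta-3\eta^2\big)\ge\eta^2k .$$

After each scaling, $w(P)x_P\le\mu$, so $x_P$ is at most $m$ times its value at the start of the phase. The total gain is thus at most $2k\ln m$, and at most $J$ epochs are completed. ◀

▶ **Lemma 5.** *After Step 1, $|B|\le17k$. During one phase, at most $32k\ln n$ nodes are inserted into $B$.*

**Proof.** The test in Step 1 keeps $\operatorname{mst}(Y)\le8k$. A rebuild therefore leaves at most $8k+1$ nodes, which gives the size bound.

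Let $\delta_1\ge\delta_2\ge\cdots$ be the lengths of the paths added in the phase. The new nodes of $Y$ responsible for the $i$ longest paths, together with $r$, are pairwise at distance at least $\delta_i$. They lie on a tour of length at most $2\operatorname{mst}(Y)\le16k$, so $\delta_i\le16k/(i+1)$. Hence the paths insert at most $16k\ln n$ nodes.

A rebuild inserts at most $8k$ nodes. It is preceded by more than $8k$ path insertions since the previous rebuild or the start of the phase. So rebuilds at most double the total. ◀

These lemmas combine into the upper bound.

▶ **Theorem 6.** *For every fixed $\varepsilon\in(0,1)$, all $n\ge n_0(\varepsilon)$ and all $k$, Algorithm 1 solves OMCDS with fleet $(1+\varepsilon)k\ln n$ at cost $\mathcal O(\log^2n)\cdot(\mathcal{OPT}+k)$. It is deterministic and uses polynomially many real-number operations per request.*

**Proof.** *Termination.* Every request is dominated by a configuration of size at most $k$. By Lemma 4, a phase never ends during its first request.

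A phase has $\mathcal O(\log n)$ epochs, and each scaling divides $x$ by at most $1+2\eta$. So every fraction is always at least $n^{-\mathcal O(1)}$. A raise multiplies $\operatorname{cov}(d)$ by at least $1+\eta/W$, and $\{d\}$ is a piece. Hence each node is raised $\mathcal O(\log n)$ times per epoch. This gives the running time.

*Feasibility.* By Lemma 2, the pieces required in Step 3 exist. Every $d\in D$ is within distance 3 of $Y$, so a link has at most three nodes outside $Y$. The set $Y$ only grows during a phase and is contained in $B$, so links remain attached when $B$ is rebuilt. The output is therefore a configuration that dominates $D$.

*Fleet.* The pieces and links of an epoch use at most $w(R)$ nodes outside $Y$. The rounding rule only sees masses below $(1+\eta)\mu$, and $(1+\eta)^2(1+4\eta)\le1+\varepsilon/2$. So the output has at most
$$(1+\varepsilon/2)\,k\ln(2n)+W/\eta+17k\le(1+\varepsilon)k\ln n$$
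nodes for large $n$.

*Cost.* Every node paid for in a step was inserted into the plan in that step. A phase makes at most $32k\ln n+(J+1)(1+\varepsilon)k\ln n=\mathcal O(k\log^2n)$ insertions.

Suppose a phase begins in step $s$ and ends in step $t>s$. The union of the optimum's configurations in steps $s,\dots,t$ is a configuration, since all of them contain $r$. By Lemma 4, it has more than $(1+\eta)k$ nodes. So the optimum pays more than $\eta k$ in steps $s+1,\dots,t$. These ranges are disjoint for different phases, so there are at most $1+\mathcal{OPT}/(\eta k)$ phases. ◀

## 5 Lower Bounds

In this section, we show that the fleet in Theorem 6 cannot be reduced to $(1-\varepsilon)k\ln n$, and that much smaller fleets are worse still.

A *test graph* consists of the depot, *sites* adjacent to the depot, and *demand nodes*. Each demand node is adjacent only to sites, and to at least one. We may attach further leaves to the depot to reach exactly $n$ nodes.

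▶ **Lemma 7.** *Let a test graph have sets $D_{j,c}$ of demand nodes, for $j\in[T]$ and $c$ in a finite set $\mathcal C$, with the following properties.*

*(a) For every $b\in\mathcal C^T$, some $N$ sites dominate $D_{1,b_1}\cup\dots\cup D_{T,b_T}$.*

*(b) For every $j$ and every set $S$ of at most $K$ sites, the least number of sites that must be added to $S$ to dominate $D_{j,c}$ has expectation at least $\Delta$ when $c$ is uniform in $\mathcal C$.*

*Then, for $k=N+1$, every randomized algorithm with fleet $K$ has competitive ratio at least $T\Delta/N$.*

**Proof.** Map each site to itself and each demand node to a fixed adjacent site, and discard all other nodes. Applied to the algorithm's configurations, this map preserves the domination of demand nodes. It increases neither the sizes nor the cost. So we may assume that the algorithm holds only sites.

In each *round*, draw a fresh uniform $b\in\mathcal C^T$ and request $D_{1,b_1},\dots,D_{T,b_T}$ in this order. By (a), the optimum pays at most $N$ per round. The set that the algorithm holds just before $D_{j,b_j}$ is independent of $b_j$. By (b), it pays at least $T\Delta$ per round in expectation. Letting the number of rounds grow removes the additive constant. ◀

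### 5.1 Below the Threshold

We need a code in which every message bit can be read from every pair of a suitable matching.

▶ **Definition 8.** (Pair code) A *$(T,h)$-pair code* has an abelian group $\Gamma$ with a distinguished element $1\ne0$, and sets $X$ and $A$, all three of size at most $2^h$. It assigns a word $C_b:X\to A$ to every $b\in\{0,1\}^T$. For every $j\in[T]$, it has a permutation $\sigma_j$ of $X$ and maps $\pi_{j,x},\pi'_{j,x}:A\to\Gamma$ such that, for all $b$ and $x$,
$$\pi_{j,x}\big(C_b(x)\big)-\pi'_{j,x}\big(C_b(\sigma_j(x))\big)=b_j .\tag{1}$$

This is two-server PIR with uniform queries and additive reconstruction. Since $C_b$ determines $b$, we have $T\le h2^h$.

▶ **Lemma 9** (essentially [7])**.** *For all large $h$, there is a $(T,h)$-pair code with $T=\exp(\Omega(\log^2h/\log\log h))$.*

**Proof.** See Appendix A. ◀

The next lemma provides a partition system in the style of [10].

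▶ **Lemma 10.** *Let $q\ge2$ and $M\ge1$ be integers and let $Z$ be a finite set. There is a family $\mathcal F$ of at most $Me^{M/(q-1)}\ln(q|Z|+1)+1$ maps $Z\to[q]$ with the following property. For every set of at most $M$ pairs $(z,\tau)\in Z\times[q]$ with distinct first entries, some $g\in\mathcal F$ has $g(z)\ne\tau$ for all of these pairs.*

**Proof.** A uniformly random map works for a given set with probability at least $(1-1/q)^M\ge e^{-M/(q-1)}$. Choose $\lfloor Me^{M/(q-1)}\ln(q|Z|+1)\rfloor+1$ maps independently. They all fail on a given set with probability less than $(q|Z|+1)^{-M}$, and there are at most $(q|Z|+1)^M$ sets. ◀

A partition system yields the constant 1 in front of $\ln n$ only if many stations share the work of covering it. A pair code relates only two symbols. We bridge this gap with $q$ independent pairs. Station $\tau$ of a team sees the second symbol of pair $\tau$ and the first symbol of every other pair.

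▶ **Lemma 11.** *Fix $\varepsilon\in(0,1)$ and let $n\ge n_0(\varepsilon)$. Suppose there is a $(T,h)$-pair code with $h\le\sqrt{\ln n}$. Then there are an $n$-node graph and $k=n^{o(1)}$ for which every randomized algorithm with fleet $(1-\varepsilon)k\ln n$ has ratio at least $\varepsilon^2T/48$.*

**Proof.** Let
$$q=\lceil8/\varepsilon\rceil,\qquad M=\lfloor(1-\varepsilon/4)(q-1)\ln n\rfloor,\qquad \ell=\lceil2\log M\rceil,\qquad \mathcal C=\{0,1\}^\ell\subseteq\Gamma^\ell .$$
Use $\ell$ copies of the code side by side. Messages are now $b\in\mathcal C^T$, symbols lie in $A^\ell$, and (1) holds in $\Gamma^\ell$.

*Sites.* A *position* is a pair $(\tau,\xi)\in[q]\times X^q$, and $\tau$ is its *index*. There are $N=q|X|^q$ positions, and we set $k=N+1$. Each position has one site for every label $a=(a_1,\dots,a_q)\in(A^\ell)^q$. The *honest* site for $b$ at $(\tau,\xi)$ has $a_i=C_b(\xi_i)$ for all $i$.

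*Teams.* For $j\in[T]$ and $y\in X^q$, team $(j,y)$ consists of the $q$ positions
$$\big(\tau,\ (y_1,\dots,y_{\tau-1},\sigma_j(y_\tau),y_{\tau+1},\dots,y_q)\big),\qquad\tau\in[q].$$
Since $\sigma_j$ is a permutation, for fixed $j$ the $N/q$ teams partition the positions.

*Tokens.* Let $Z=(\Gamma^\ell)^q$ and $c\in\mathcal C$. A site of team $(j,y)$ with index $\tau$ and label $a$ has the *$c$-token* $z\in Z$ given by
$$z_\tau=\pi'_{j,y_\tau}(a_\tau)+c,\qquad z_i=\pi_{j,y_i}(a_i)\quad(i\ne\tau).$$
Tokens have two properties.

1. The $q$ honest sites for $b$ in a team have the same $b_j$-token. By (1), this token is $\big(\pi_{j,y_i}(C_b(y_i))\big)_{i\in[q]}$.
2. Two sites of a team with indices $\tau\ne\tau'$ have equal $c$-tokens for at most one $c$. Indeed, coordinate $\tau$ of the first token is injective in $c$, while coordinate $\tau$ of the second does not depend on $c$.

*Demand nodes.* Take $\mathcal F$ from Lemma 10. The request $D_{j,c}$ has one demand node $(j,c,y,g)$ for every $y\in X^q$ and $g\in\mathcal F$. This node is adjacent to those sites of team $(j,y)$ whose index $\tau$ and $c$-token $z$ satisfy $g(z)=\tau$.

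*Property (a).* If $b_j=c$, the honest sites of team $(j,y)$ share a token $z$. The one with index $g(z)$ dominates $(j,c,y,g)$. So the $N$ honest sites satisfy (a). In particular, every demand node has a neighbor.

*Size.* We have $h\ell=o(\log n)$, so the number of sites, $|Z|$, $T$ and $2^\ell$ are all $n^{o(1)}$. The number of demand nodes is
$$T\,2^\ell\,|X|^q\,|\mathcal F|\le n^{o(1)}e^{M/(q-1)}\le n^{1-\varepsilon/4+o(1)} .$$
Thus the graph can be padded to $n$ nodes.

*Property (b).* Fix $j$ and a set $S$ of at most $(1-\varepsilon)k\ln n$ sites. Call a team $(j,y)$ *light* if it contains at most $M$ sites of $S$. We have $k\le(1+\varepsilon/8)N$ and, for large $n$, $M\ge(1-\varepsilon/2)q\ln n$. So the fraction of teams that are not light is at most
$$\frac{|S|}{M\cdot N/q}\le\frac{(1-\varepsilon)(1+\varepsilon/8)}{1-\varepsilon/2}\le1-\frac{3\varepsilon}8 .$$

Consider a light team and a uniform $c$. By property 2, the probability that two of its sites in $S$ have different indices and equal $c$-tokens is at most $\binom M2 2^{-\ell}\le1/2$. If this does not happen, these sites give at most $M$ distinct (token, index) pairs, and no token occurs in two of them. Lemma 10 then provides a $g$ such that $S$ does not dominate $(j,c,y,g)$.

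This node requires a new site in team $(j,y)$, and the teams are disjoint. Hence (b) holds with $\Delta=\frac{3\varepsilon}{16}\cdot\frac Nq$. Since $q\le9/\varepsilon$, Lemma 7 gives the claim. ◀

Applying Lemma 11 to the code of Lemma 9 with $h=\lfloor\sqrt{\ln n}\rfloor$ establishes the threshold.

▶ **Theorem 12.** *For every fixed $\varepsilon\in(0,1)$ and all sufficiently large $n$, there are an $n$-node graph and $k=n^{o(1)}$ such that every randomized algorithm for OMCDS with fleet $(1-\varepsilon)k\ln n$ has competitive ratio*
$$\exp\!\Big(\Omega\Big(\frac{(\log\log n)^2}{\log\log\log n}\Big)\Big).$$

### 5.2 Small Fleets

Against a smaller fleet, we can afford to read a message symbol from many positions at once. This allows much longer messages.

▶ **Theorem 13.** *For all sufficiently large $n$ and all $1\le\beta\le(\log n)/400$, there are an $n$-node graph and a value of $k$ such that every randomized algorithm for OMCDS with fleet $\beta k$ has competitive ratio at least $n^{1/(40(\beta+\log\log n))}$.*

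**Proof.** Let $p$ be the largest power of two with $p\le\log n/(20(\beta+\log\log n))$. For large $n$, we have $p\ge16$. Let $\ell=\lceil4\beta p\rceil+1$ and $\mathcal C=\mathbb F_2^\ell$.

The positions are the $N=p^{2p}$ points of $\mathbb F_p^{2p}$, and $k=N+1$. There is a site $(x,a)$ for every position $x$ and label $a\in\mathcal C$. Requests are indexed by the $T=\binom{2p}{p-1}$ sets $I\subseteq[2p]$ of size $p-1$. Let $v_I$ be the indicator vector of $I$. The *$I$-lines* $\{x+\zeta v_I:\zeta\in\mathbb F_p\}$ partition the positions into $N/p$ classes.

*The code.* Write $x^I=\prod_{i\in I}x_i$. Along an $I$-line, $x^{I'}$ is a monic polynomial in $\zeta$ of degree $p-1$ if $I'=I$. It has smaller degree otherwise. The sum $\sum_{\zeta\in\mathbb F_p}\zeta^e$ is 0 for $0\le e<p-1$ and 1 for $e=p-1$. So $x^{I'}$ sums to 1 over the line if $I'=I$, and to 0 otherwise.

Fix an $\mathbb F_2$-linear map $\kappa:\mathbb F_p\to\mathbb F_2$ with $\kappa(1)=1$. For $b\in\mathcal C^T$, let $C_b(x)=\sum_I\kappa(x^I)\,b_I$. Then, for every $I$-line $\Lambda$,
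$$\sum_{x\in\Lambda}C_b(x)=b_I .\tag{2}$$

*Demand nodes.* There is a demand node $(I,\Lambda,\varphi,y)$ for every $I$, every $I$-line $\Lambda$, every nonzero linear map $\varphi:\mathcal C\to\mathbb F_2$ and every $y\in\mathbb F_2^\Lambda$. It is adjacent to the sites $(x,a)$ with $x\in\Lambda$ and $\varphi(a)\ne y_x$. It belongs to $D_{I,c}$ if $\sum_xy_x\ne\varphi(c)$. By (2), the honest sites $(x,C_b(x))$ dominate every $D_{I,b_I}$, which is property (a).

*Size.* We have $T\le N\le n^{1/10}$, $2^\ell\le4n^{1/5}$ and $2^p\le n^{1/20}$. So the graph has $\mathcal O(n^{9/20})$ nodes and can be padded.

*Property (b).* Fix $I$ and a set $S$ of at most $\beta k\le2\beta N$ sites. At least half of the $I$-lines contain at most $4\beta p$ sites of $S$. Consider such a line $\Lambda$. For $x\in\Lambda$, let $H_x$ be the affine hull of the labels that $S$ holds at $x$, or $\{0\}$ if there are none. The affine space $H=\sum_{x\in\Lambda}H_x$ has dimension at most $4\beta p\le\ell-1$. So a uniform $c$ lies outside $H$ with probability at least $1/2$.

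In that case, some nonzero linear map $\varphi$ is constant on $H$ and takes the other value at $c$. It is then constant on each $H_x$, say with value $y_x$, and $\sum_xy_x\ne\varphi(c)$. The node $(I,\Lambda,\varphi,y)$ belongs to $D_{I,c}$ and is not dominated by $S$. It requires a new site on $\Lambda$, so (b) holds with $\Delta=N/(4p)$.

By Lemma 7, the ratio is at least $T/(4p)$, which is at least $2^p$ for $p\ge16$. Finally, $p\ge\log n/(40(\beta+\log\log n))$. ◀

Neither construction needs the connectivity constraint, so both carry over to the model of [3].

▶ **Corollary 14.** *Consider unweighted fully dynamic set cover with at most $n$ elements and $n$ sets, for sufficiently large $n$. Compare recourse with that of the best offline algorithm that always holds an optimal cover. A randomized algorithm that always holds a $\beta$-approximate cover has competitive recourse*

- *$\exp(\Omega((\log\log n)^2/\log\log\log n))$ if $\beta\le(1-\varepsilon)\ln n$ for a fixed $\varepsilon\in(0,1)$;*
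- *at least $\frac12n^{1/(40(\beta+\log\log n))}$ if $1\le\beta\le(\log n)/400$.*

**Proof.** In either construction, regard sites as sets and demand nodes as elements. For each position, add a permanent element that lies in exactly the sites of that position, and insert these elements first. Simulate each request by inserting its elements one at a time and then deleting them.

Once the permanent elements are present, every cover has at least $N$ sets. The honest sites form an optimal cover throughout a round, so the offline recourse is at most $2N$ per round. The online cover has at most $\beta N\le\beta k$ sets. As in Lemma 7, its expected recourse is at least $T\Delta$ per round. ◀

## 6 Open problems

We have located the fleet size at which polylogarithmic competitiveness becomes possible in general graphs. The exact ratio on either side of the threshold remains unknown. Above it, we do not know whether $\mathcal O(\log^2n)$ is optimal. Far below it, we do not know whether a fleet of $2k$ forces a ratio of $n^{\Omega(1)}$.

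Just below the threshold, Lemma 11 turns any better pair code into a better lower bound. A recent preprint [22] reports two-server PIR for $T$ bits with linear answers and communication $2^{\mathcal O((\log\log T)^2)}$. We have not verified that it satisfies Definition 8, and we do not use it. Pair codes with this value of $h$ would raise the bound in Theorem 12 to $\exp(\exp(\Omega(\sqrt{\log\log n})))$.

Finally, our hard graphs are far from the geometric warehouses simulated in [13]. It would be interesting to determine which graph classes admit a polylogarithmic ratio with a fleet of $\mathcal O(k)$, and which admit one with $(1+\varepsilon)k$.

## A Proof of Lemma 9

We use Grolmusz's theorem [12] in the form given in [7].

> For all large $s$, there are vectors $u_1,\dots,u_T,v_1,\dots,v_T\in\mathbb Z_6^s$, with $T=\exp(\Omega(\log^2s/\log\log s))$, such that $\langle u_j,v_j\rangle=0$ for all $j$ and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for all $i\ne j$.

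**Proof.** Let $s=\lfloor h/2\rfloor-1$, $\Gamma=\mathbb F_4$, $X=\mathbb Z_3^s$ and $A=\mathbb F_4^{s+1}$. All three sets have size at most $2^h$. Let $\gamma\in\mathbb F_4$ have order 3, and read its exponents modulo 3. Define
$$C_b(x)=\sum_ib_i\,\gamma^{\langle u_i,x\rangle}\,(1,\ u_i\bmod2),\qquad \sigma_j(x)=x+v_j\bmod 3 .$$
For $(a_0,a)\in\mathbb F_4\times\mathbb F_4^s$, let $\psi_j(a_0,a)=a_0+\langle a,\ v_j\bmod2\rangle$.

Applying $\psi_j$ to $C_b(x)$ multiplies the coefficient $b_i\gamma^{\langle u_i,x\rangle}$ by $1+\langle u_i,v_j\rangle\bmod2$. Only $i=j$ and the indices with $\langle u_i,v_j\rangle=4$ survive. Let $z$ be the sum of $b_i\gamma^{\langle u_i,x\rangle}$ over the latter indices. Since $4\equiv1\pmod3$,
$$\psi_j(C_b(x))=b_j\gamma^{\langle u_j,x\rangle}+z,\qquad \psi_j(C_b(\sigma_j(x)))=b_j\gamma^{\langle u_j,x\rangle}+\gamma z .$$
Multiplying the first equation by $\gamma$ and subtracting the second leaves $(\gamma-1)\gamma^{\langle u_j,x\rangle}b_j$. So (1) holds with
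$$\pi'_{j,x}=(\gamma-1)^{-1}\gamma^{-\langle u_j,x\rangle}\,\psi_j,\qquad \pi_{j,x}=\gamma\,\pi'_{j,x}.$$
◀
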